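# Inverting Resolution by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Muggleton argued that two inverse resolution operators, absorption and intra-construction, can rebuild any propositional Horn clause program from examples whose bodies mention only primitive symbols. We give a short proof that writes the examples down by substitution and needs just one intra-construction. The proof assumes that every symbol of the program follows from the primitive ones, and that some defined symbol is used in defining another. Repeated clauses are counted separately. We show that both assumptions are necessary. Thus the unrestricted statement is false, and our proof covers every program for which suitable examples exist. We also show that Muggleton's own example generator always halts on non-recursive programs satisfying the second assumption, and returns the number of examples he stated.

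## 1. INTRODUCTION

The learning system Duce [4] restructures propositional rules by undoing resolution steps. Its completeness theorem, Theorem 1 of Muggleton [5], involves two of its operators. In describing them we use Greek letters for finite sets of symbols, read as conjunctions. Juxtaposition means union, and the sets joined may overlap. In a body written $\alpha p$ we assume $p\notin\alpha$.

1. *Absorption* This operator is due to Sammut and Banerji [8]. Given two clauses
$$h\leftarrow\alpha\beta,\qquad p\leftarrow\beta,$$
it keeps the second and rewrites the first as $h\leftarrow\alpha p$. We say that the second clause has been *absorbed*.

2. *Intra-construction* Given $n\ge1$ clauses
$$h\leftarrow\alpha\delta_1,\ \ldots,\ h\leftarrow\alpha\delta_n$$
and a symbol $p$ not occurring in the program, this operator exchanges them for
$$h\leftarrow\alpha p,\qquad p\leftarrow\delta_1,\ \ldots,\ p\leftarrow\delta_n.$$

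The theorem asserts that any target program can be reached by these operators from a *characteristic sample*, produced by an algorithm called *Char*. That algorithm dismantles the target with the inverses of the two operators, choosing between them by counting references to a symbol. The burden of the proof is to show that it stops.

Our proof has no inverse operators, reference counts or termination argument. For each defined symbol we fix one set of primitive symbols that implies it, and we substitute these sets throughout the clause bodies. Absorption undoes the substitution. Intra-construction is used once, only because a sample is required to omit some symbol.

The proof applies to programs, recursive or not, that are *grounded* and have an *intermediate symbol*. These are the two assumptions in the abstract (Theorem 1). They do not appear in [5], but no other program has a characteristic sample (Theorem 2). The assertions of [5] that are specific to *Char* are treated in Theorem 3. Its output, when there is one, is a characteristic sample of the stated size, and it always halts on non-recursive programs with an intermediate symbol.

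Building a sample from fixed witnesses is an idea from grammatical inference. Angluin [1] fixes strings for each state of an automaton, and Sakakibara [7] does the corresponding thing for context-free grammars. Ling [3] studies the learning of Horn theories from representative examples. In program transformation, substituting a definition and restoring it are known as unfolding and folding [9]. What we add is the use of these ideas to prove Muggleton's theorem directly, and the determination of its exact scope. We know of no earlier argument for the theorem other than Muggleton's.

## 2. EXAMPLE PROGRAMS

### 2.1. A hierarchical program

Take the target
$$h\leftarrow pe,\qquad h\leftarrow pf,\qquad p\leftarrow qc,\qquad p\leftarrow d,\qquad q\leftarrow ab.$$
Let $ab$ stand in for $q$, and $abc$ for $p$. Our sample is
$$h\leftarrow abce,\qquad h\leftarrow de,\qquad h\leftarrow abcf,\qquad q\leftarrow ab.$$
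Intra-construction on the first two examples gives $h\leftarrow pe$, $p\leftarrow abc$ and $p\leftarrow d$. Absorbing $p\leftarrow abc$ restores $h\leftarrow pf$. Absorbing $q\leftarrow ab$ then restores $p\leftarrow qc$.

### 2.2. A recursive program

For the target
$$h\leftarrow p,\qquad p\leftarrow a,\qquad h\leftarrow hb,$$
let $a$ stand in for both $p$ and $h$. The sample is $\{h\leftarrow a,\ h\leftarrow ab\}$. Intra-construction turns the first example into $h\leftarrow p$ and $p\leftarrow a$. Two absorptions take the body of the second from $ab$ to $pb$ to $hb$.

## 3. THEORY

### 3.1. Programs and samples

A *program* is a finite collection of clauses $h\leftarrow\alpha$, with repeated clauses counted separately. Section 3.3 shows why repetition must be allowed. A clause *references* the symbols in its body. A symbol occurring in a program is *defined* if it heads a clause, and *primitive* otherwise.

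The operators are those of Section 1. (The formal definitions in [5] interchange absorption with another operator, identification. We follow the introduction of [5], which gives the form its completeness argument needs. As in Definition 5 of [5], the set $\alpha$ in an intra-construction need not be the whole common part of the bodies.) The next two definitions come from [5].

**Definition 1** A program $E$ is a *legitimate* example set of $P$ if

1. $P$ entails every clause of $E$;
2. the bodies of $E$ contain only primitive symbols of $P$;
3. the symbols of $E$ form a proper subset of those of $P$.

**Definition 2** A *characteristic sample* of $P$ is a legitimate example set that some sequence of absorptions and intra-constructions transforms into $P$.

Our two hypotheses are as follows.

**Definition 3** A defined symbol $p$ is *intermediate* if it is referenced by a clause whose head is not $p$.

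**Definition 4** A program is *grounded* if its defined symbols can be listed as $p_1,\ldots,p_m$ so that each $p_i$ heads at least one clause $D_i=(p_i\leftarrow\beta_i)$ whose body contains only primitive symbols and symbols earlier in the list.

**Remark 1** Equivalently, every symbol of $P$ follows from $P$ once the primitive symbols are asserted. This follows from Definition 4 by induction on $i$. Conversely, forward chaining from the primitive symbols ends in a model of $P$, so it reaches every symbol that follows. The order in which it reaches them supplies the list.

### 3.2. Completeness of the two operators

**Theorem 1** Every grounded program $P$ with an intermediate symbol has a characteristic sample. One can be chosen that has $|P|-1$ clauses and yields $P$ by a single intra-construction followed by absorptions.

*Proof* Attach to each symbol $x$ a set $x^*$ of primitive symbols by
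$$x^*=\{x\}\ \text{ for primitive }x,\qquad p_i^*=\beta_i^*,$$
where the star of a set is the union of the stars of its members. By induction on $i$, $P$ entails $p_i\leftarrow p_i^*$.

Choose a clause $A=(h\leftarrow\alpha p)$ of $P$ with $p$ defined and $p\ne h$. Let $p\leftarrow\delta_1,\ldots,p\leftarrow\delta_n$ be the clauses with head $p$. Let $E$ consist of
$$h\leftarrow\alpha^*\delta_1^*,\ \ldots,\ h\leftarrow\alpha^*\delta_n^*,$$
together with $g\leftarrow\gamma^*$ for each of the remaining $|P|-n-1$ clauses $g\leftarrow\gamma$ of $P$. These examples follow from $P$, have primitive bodies and do not mention $p$. So $E$ is legitimate.

Intra-construction turns the displayed examples into $h\leftarrow\alpha^*p$ and the clauses $p\leftarrow\delta_j^*$. We now have $P$ with a star on every body symbol except the $p$ in $A$.

Erase the stars on $p_m$, then those on $p_{m-1}$, and so on. Throughout the turn of $p_i$, the clauses $D_1,\ldots,D_i$ still have all their stars, since they reference none of $p_i,\ldots,p_m$. So if $D_i$ is not $A$, it reads $p_i\leftarrow p_i^*$, and absorbing it changes any body $\mu p_i^*$ into $\mu p_i$. If $D_i$ is $A$, then $p$ precedes $p_i=h$, so both $p\leftarrow p^*$ and $h\leftarrow\alpha^*p$ are present. Absorbing these in turn changes $\mu h^*=\mu\alpha^*p^*$ into $\mu\alpha^*p$ and then into $\mu h$. After the turn of $p_1$ the program is $P$. □

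### 3.3. Necessity of the hypotheses

The completeness proof is finished. We next check that it leaves out no program that has a characteristic sample.

**Theorem 2** If $P$ has a characteristic sample $E$, then $P$ is grounded and has an intermediate symbol.

*Proof* Consider a derivation of $P$ from $E$. The only change an operator makes to the set of symbols or the set of heads is to add an invented symbol to both. Hence all programs in the derivation have the same primitive symbols. In $E$, every symbol follows from the primitive ones. This property persists, because each program entails its predecessor and an invented symbol $p$ follows from old ones by $p\leftarrow\delta_1$. By Remark 1, $P$ is grounded.

Condition 3 of Definition 1 forces at least one intra-construction, and just after the last of these there is an intermediate symbol. Suppose a later step absorbs $p\leftarrow\beta$ into $h\leftarrow\alpha\beta$. If $p\ne h$, then $p$ is intermediate afterwards. If $p=h$, then every symbol of $\alpha\beta$ is still referenced by a clause with head $h$, so intermediate symbols stay intermediate. Thus $P$ has an intermediate symbol. □

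For instance, $\{h\leftarrow a\}$ has no intermediate symbol, and $\{h\leftarrow p,\ p\leftarrow p\}$ is not grounded. Both are counterexamples to Theorem 1 of [5] in its unrestricted wording.

**Remark 2** Although [5] uses set notation, repeated clauses cannot be merged. The program $P=\{h\leftarrow p,\ h\leftarrow a,\ p\leftarrow a\}$ has a characteristic sample consisting of two copies of $h\leftarrow a$. Suppose that copies were merged. Since heads persist and $P$ entails no clause with an empty body, a sample could contain only $h\leftarrow a$ and $p\leftarrow a$. By condition 3 it could not contain both. Absorption needs two clauses, so the derivation would begin with its only intra-construction. As no body may be empty, that step would leave two clauses. Absorption cannot supply a third.

### 3.4. The algorithm *Char* and the size of its samples

It remains to treat the statements of [5] about its particular generator, which we restate in our notation.

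> **algorithm** *Char*$(P)$
>
> Set $Q=P$. While $Q$ is not a legitimate example set of $P$:
>
> (a) if some defined symbol $p$ is referenced by exactly one clause $h\leftarrow\alpha p$ of $Q$, replace that clause and all clauses $p\leftarrow\delta_j$ by the clauses $h\leftarrow\alpha\delta_j$;
>
> (b) otherwise choose two clauses $h\leftarrow\alpha p$ and $p\leftarrow\beta$ of $Q$, and replace the first by $h\leftarrow\alpha\beta$.
>
> Return $Q$.

Step (a) is meant to undo an intra-construction, which requires $h\neq p$. Recursion can therefore leave the algorithm stuck. On the program of Section 2.2 it reaches $\{h\leftarrow a,\ h\leftarrow hb\}$, where the test selects (a) but there is no intra-construction to undo.

**Definition 5** A program is *non-recursive* if its symbols can be numbered $1,2,\ldots$ so that the head of each clause exceeds every symbol in its body.

**Theorem 3** Let $S$ be the set of defined symbols referenced in a program $P$. Any output of *Char*$(P)$ is a characteristic sample of $P$ with $|P|-|S|$ clauses. If $P$ is non-recursive and has an intermediate symbol, every run of *Char*$(P)$ halts with an output.

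*Proof* The first assertion goes as in [5]. An output is legitimate, and the run read backwards derives $P$ from it. Step (a) removes the symbol $p$ and lowers $|Q|$ by one. Apart from this, no step changes $|Q|$, the set of heads or the set of referenced symbols, since in (b) the symbol $p$ has a second reference. An output references no defined symbol, so (a) has been used exactly $|S|$ times.

For the second assertion, identify the symbols with their numbers in Definition 5. Both steps keep every head above its body, so a step is possible while any member of $S$ remains. Once the non-empty set $S$ has gone, $Q$ is legitimate, as its clauses come from $P$ by resolution. Step (a) occurs at most $|S|$ times. Step (b) trades one occurrence of $p$ for a set of smaller numbers, and so lowers the non-negative integer
$$\sum_{(g\leftarrow\gamma)\in Q}\ \sum_{x\in\gamma}2^x.$$
Hence it cannot be repeated indefinitely without a step (a), and the run halts. □

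The sum is a simple case of the multiset ordering of Dershowitz and Manna [2]. It replaces the count of references to $p$ used in [5]. That count does not by itself prove termination, since step (b) can create references to other defined symbols.

## 4. DISCUSSION

With repeated clauses allowed, absorption and intra-construction can rebuild a propositional program from a legitimate example set exactly when it is grounded and has an intermediate symbol. The substitution proof shows that this is almost entirely a fact about absorption, since one invented symbol is enough. Further inventions serve to shrink the sample, from $|P|-1$ clauses in Theorem 1 to $|P|-|S|$ whenever *Char* returns.

As in [5], completeness here means that a derivation of the target exists. We make no claim that Duce's compression-guided search will find it, and none about the first-order operators of Muggleton and Buntine [6].

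## REFERENCES

1. Angluin, D. (1982). Inference of reversible languages. *JACM*, **29**, pp. 741–65.
2. Dershowitz, N. and Manna, Z. (1979). Proving termination with multiset orderings. *CACM*, **22**, pp. 465–76.
3. Ling, X. C. (1991). Inductive learning from good examples. In *IJCAI-91*, Kaufmann.
4. Muggleton, S. H. (1987). Duce, an oracle based approach to constructive induction. In *IJCAI-87*, pp. 287–92, Kaufmann.
5. Muggleton, S. H. (1991). Inverting the resolution principle. In *Machine Intelligence 12*, Oxford University Press.
6. Muggleton, S. H. and Buntine, W. (1988). Machine invention of first-order predicates by inverting resolution. In *Proceedings of the Fifth International Conference on Machine Learning*, pp. 339–52, Kaufmann.
7. Sakakibara, Y. (1992). Efficient learning of context-free grammars from positive structural examples. *Information and Computation*, **97**, pp. 23–60.
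8. Sammut, C. and Banerji, R. B. (1986). Learning concepts by asking questions. In *Machine Learning: An Artificial Intelligence Approach*, **2**, pp. 167–92, Kaufmann.
9. Tamaki, H. and Sato, T. (1984). Unfold/fold transformation of logic programs. In *Proceedings of the Second International Logic Programming Conference*, pp. 127–38, Uppsala.
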